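# Optimal localisation and exact dating of change points in generalised dynamic factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalised dynamic factor models let a few common shocks act on a large panel through general lag filters. Cho, Maeng, Eckley and Fearnhead (2024) showed that changes in these filters can be estimated from local spectral density matrices. For a spectral change of size $p\delta$ in $p$ series, their localisation bound is of larger order than $\delta^{-3}$, and it diverges even for fixed $\delta$. We show that when the filters decay as $\ell^{-\varsigma}$ with $\varsigma>2$, the minimax rate is $\delta^{-2-1/(\varsigma-1)}$. We attain it with no logarithmic loss, no kernel bandwidth and only four moments. Under sub-Gaussianity, the required spacing between changes is optimal as well. We then give a condition under which the error vanishes. If the shocks have bounded densities and the jump in the common component has more pervasive principal components than there are shocks, the change point is recovered exactly with probability tending to one. This includes rotational changes and changes that leave the spectral density intact, and it needs neither a static representation nor invertible filters.

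*Keywords: data segmentation, dynamic factor model, minimax rate, exact recovery, heavy tails*

## 1 Introduction

The generalised dynamic factor model (GDFM) of Forni et al. (2000) describes strong serial and cross-sectional dependence through finitely many shocks, each loaded with possibly infinitely many lags. Cho et al. (2024), hereafter CMEF, allow its filters to change at unknown times, in the presence of a piecewise stationary vector autoregressive (VAR) idiosyncratic component.

Their Theorem 4.1 (we use the arXiv numbering) concerns the $K$ change points $\theta_k$ of the factor-driven component. Let $p\delta_k$ be the size of the $k$th change in the spectral density. Let $G$ be their window length, which is at most half the minimum spacing, and $m_{\rm ker}$ their kernel bandwidth. They require $m_{\rm ker}\delta_k\to\infty$ and $G\gg m_{\rm ker}\delta_k^{-2}\log n$, and obtain
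$$
|\hat\theta_k-\theta_k|\le C\delta_k^{-2}\times\begin{cases} m_{\rm ker}\log(GK)&\text{for Gaussian shocks},\\ m_{\rm ker}^{\nu/(\nu-2)}(GK)^{2/(\nu-2)}&\text{with }\nu>4\text{ moments}.\end{cases}\tag{1.1}
$$

Later work has taken two directions. In the frequency domain, Zhang and Chan (2023) treat sparse spectral changes, again with a lag window and an eigengap condition, while Casini and Perron (2021) and Mosaferi et al. (2025) study univariate series. For static factor models with linearly spaced changes, Barigozzi et al. (2024) obtain an error proportional to the inverse squared change in the lag-zero covariance; see Zhang et al. (2026) and Cen and Cho (2026) for tensor and matrix data. Exact recovery is known in static models when the loading space changes (Bai et al., 2020; Duan et al., 2023, 2025). For *rotational* changes, which preserve that space, Duan et al. (2025) obtain an $O_P(1)$ error, and their assumptions exclude a change of sign.

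A simple example shows that the dynamics hold further information. Let the common component of $\mathbf X_t$ be
$$
\boldsymbol\chi_t=\boldsymbol\beta_0u_t+\boldsymbol\beta_1u_{t-1},\qquad \boldsymbol\beta_0^\top\boldsymbol\beta_1=0,\quad|\boldsymbol\beta_0|_2^2=|\boldsymbol\beta_1|_2^2=p,\tag{1.2}
$$
and multiply both loadings by $\phi\notin\{0,1\}$ after time $\theta$. This change is rotational. Yet $(\boldsymbol\beta_1^\top\mathbf X_t-\boldsymbol\beta_0^\top\mathbf X_{t-1})/p$ is $O_P(p^{-1/2})$ at each $t\ne\theta+1$, and is close to $(\phi-1)u_\theta$ at $t=\theta+1$. We establish this effect for unknown filters of infinite order, and we also settle the worst case. The contributions are as follows.

**Optimal rates.** Put $\gamma=2+1/(\varsigma-1)\in(2,3)$. The table compares the guarantees for a bounded number of changes of size $p\delta$, omitting constants.

| | CMEF, Theorem 4.1 | This paper |
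|---|---|---|
| Spacing, Gaussian | $\gg\delta^{-3}\log n$ | $\delta^{-\gamma}\log n$ (optimal) |
| Additional spacing, $\nu$ moments | $\gg n^{2/\nu}$ | $n^{1/\{1+\nu(\varsigma-1)\}}\log n$ |
| Error bound, Gaussian | $\gg\delta^{-3}\log G$ | $\delta^{-\gamma}$ (optimal) |
| Error bound, $\nu$ moments | $\gg\delta^{-3}G^{2/(\nu-2)}$ | $\delta^{-\gamma}$ (optimal) |

An exponent of the same form arises for sup-norm changes in smooth probability densities (Madrid Padilla et al., 2023).

**Exact dating.** With $q$ shocks, a refinement has zero error with high probability when the variance of the jump in $\boldsymbol\chi_t$ has $q+1$ eigenvalues of order $p$. The number $q+1$ cannot be lowered, and both factor models simulated by CMEF meet the condition. We know of no earlier exact recovery result for a GDFM without a static representation, or for rotational changes.

**Weaker assumptions.** We need no eigengap, no lower bound on factor strength and no common bandwidth for all changes. The idiosyncratic filters may change at every time point.

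Section 2 gives the model, Section 3 the estimators and Section 4 the results, which are proved in the Appendix. The paper is theoretical, and it does not revisit the VAR segmentation stage of CMEF.

**Notation.** We write $|\cdot|_2$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the spectral norm, and $\|Z\|_r=(\mathsf E|Z|_2^r)^{1/r}$. The $j$th largest eigenvalue of $\mathbf A$ is $\mu_j(\mathbf A)$, and $\preceq$ is the positive semidefinite order. Also, $\iota=\sqrt{-1}$, $\mathbb D=\{1,2,4,\ldots\}$ and $n\ge3$. Time intervals consist of integers. Positive constants $c,C$ may vary between occurrences and depend only on $\Xi,\varsigma,\nu,q$ and $M$, introduced below.

## 2 Piecewise stationary dynamic factor model

### 2.1 Model

We observe $\mathbf X_t=\boldsymbol\chi_t+\boldsymbol\xi_t\in\mathbb R^p$ for $1\le t\le n$, where
$$
\boldsymbol\chi_t=\boldsymbol\chi^{[k]}_t=\sum_{\ell\ge0}\mathbf B^{[k]}_\ell\mathbf u_{t-\ell}\quad(\theta_k<t\le\theta_{k+1}),\qquad \boldsymbol\xi_t=\sum_{\ell\ge0}\mathbf D_{t,\ell}\boldsymbol\varepsilon_{t-\ell}.\tag{2.1}
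$$
Here $0=\theta_0<\cdots<\theta_{K+1}=n$, $\mathbf u_t\in\mathbb R^q$ and $\boldsymbol\varepsilon_t\in\mathbb R^p$. We call $(\theta_k,\theta_{k+1}]$ segment $k$. The process $\boldsymbol\chi^{[k]}_t$ is defined for all $t\in\mathbb Z$ and loads $q_k\le q$ coordinates of $\mathbf u_t$. As in CMEF, one sequence of shocks drives all segments.

### 2.2 Assumptions

**Assumption 2.1.** For some $\Xi\ge1$ and $\varsigma>2$, and all $k,t,\ell$,
$$|\mathbf B_\ell^{[k]}|_2\le\Xi\sqrt p\,(1+\ell)^{-\varsigma},\qquad\|\mathbf D_{t,\ell}\|\le\Xi(1+\ell)^{-\varsigma}.$$

**Assumption 2.2.** The vectors $\mathbf e_t=(\mathbf u_t^\top,\boldsymbol\varepsilon_t^\top)^\top$ are independent, with mean zero and identity covariance. The entries of $\mathbf u_t$ are independent, and so are those of $\boldsymbol\varepsilon_t$. One of the following holds for all $i,t$.

(i) $\|e_{it}\|_\nu\le\Xi$ for some fixed $\nu\ge4$.

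(ii) $\|e_{it}\|_r\le\Xi\sqrt r$ for all $r\ge2$.

Under (ii) we set $\nu=\infty$ and delete all terms with exponent $1-\nu$. These conditions follow from Assumptions 2.2, 2.3 and 4.1 of CMEF, using the Wold representation of their VAR segments and the bound $\|\mathbf D\|^2\le\|\mathbf D\|_1\|\mathbf D\|_\infty$ between induced norms.

### 2.3 Size and memory of a change

Let $\boldsymbol\Gamma^{[k]}(\ell)=\mathsf E\{\boldsymbol\chi^{[k]}_{t-\ell}(\boldsymbol\chi_t^{[k]})^\top\}$ and $\boldsymbol\Sigma^{[k]}(\omega)=(2\pi)^{-1}\sum_{\ell\in\mathbb Z}\boldsymbol\Gamma^{[k]}(\ell)e^{-\iota\ell\omega}$. Since $\sum_{i\ge0}(1+i)^{-\varsigma}(1+i+\ell)^{-\varsigma}\le C(1+\ell)^{-\varsigma}$, we have for $\ell\ge0$
$$
|\boldsymbol\Gamma^{[k]}(\ell)|_2\le Cp(1+\ell)^{-\varsigma},\qquad\|\mathsf E(\boldsymbol\xi_{t-\ell}\boldsymbol\xi_t^\top)\|\le C(1+\ell)^{-\varsigma}.\tag{2.2}
$$
We measure the size of a change as CMEF do, and the spacing locally:
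$$
\delta_k=p^{-1}\max_\omega\|\boldsymbol\Sigma^{[k]}(\omega)-\boldsymbol\Sigma^{[k-1]}(\omega)\|,\qquad d_k=(\theta_k-\theta_{k-1})\wedge(\theta_{k+1}-\theta_k).
$$
When $\delta_k>0$, the *memory* of the change is
$$
m_k=\min\Big\{m\in\mathbb D:\ p^{-1}\sum_{\ell\ge m}\|\boldsymbol\Gamma^{[k]}(\ell)-\boldsymbol\Gamma^{[k-1]}(\ell)\|\le\delta_k\Big\}.
$$
It is bounded for filters of bounded order. In general, (2.2) gives
$$
\delta_k\le C,\qquad m_k\le C\bar m_k,\qquad\text{where }\bar m_k=\delta_k^{-1/(\varsigma-1)}.\tag{2.3}
$$
Exact dating is governed by a different quantity,
$$
\Lambda_k=\mu_{q_{k-1}+1}(\mathbf J_k),\qquad\mathbf J_k=p^{-1}\mathsf{Var}(\boldsymbol\chi_t^{[k]}-\boldsymbol\chi_t^{[k-1]}).
$$

## 3 Methodology

### 3.1 Stage A: Multiscale spectral segmentation

#### 3.1.1 Local estimators

We split the lags into the bands $\mathcal L_1=\{0\}$ and $\mathcal L_m=\{m/2,\ldots,m-1\}$ for $m\in\mathbb D\setminus\{1\}$. For $\omega\in\mathcal F_m=\{2\pi l/(8m):0\le l<8m\}$, put
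$$\mathbf S^{[k]}(m,\omega)=p^{-1}\sum_{\ell\in\mathcal L_m}\boldsymbol\Gamma^{[k]}(\ell)e^{-\iota\ell\omega}.$$
For $b\in\mathbb D\setminus\{1\}$, a *$b$-block* is an interval $((j-1)b,jb]$. When $m\le b/2$, the data in this block give the estimator
$$
\hat{\mathbf S}_{b,j}(m,\omega)=\frac2{bp}\sum_{t=jb-b/2+1}^{jb}\ \sum_{\ell\in\mathcal L_m}\mathbf X_{t-\ell}\mathbf X_t^\top e^{-\iota\ell\omega}.
$$
Its error will be compared with $\kappa(b,m)=M\{\sqrt{m/b}\vee(mp)^{-1}\}$, where $M$ is a constant.

A *run* is a set of consecutive $b$-blocks. For a run $\mathcal R$ of $N_n=\lceil4\log n\rceil$ blocks, consider the spectral-norm balls that are centred at a block estimator and contain more than half of the $N_n$ estimators. Let $\tilde{\mathbf S}_{\mathcal R}(m,\omega)$ be the centre of the smallest such ball. This median is due to Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). Ties are broken by a fixed rule throughout.

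#### 3.1.2 Change point detection and localisation

Fix a minimum block length $b_\circ\ge2$ for detection.

**Step 1.** For each $b\ge b_\circ$, consider every interval $W\subset(0,n]$ formed by $2N_n+1$ consecutive $b$-blocks. Let $\mathcal R_-$ and $\mathcal R_+$ be its first and last $N_n$ blocks. Flag $W$ if
$$\|\tilde{\mathbf S}_{\mathcal R_+}(m,\omega)-\tilde{\mathbf S}_{\mathcal R_-}(m,\omega)\|>6\kappa(b,m)$$
for some $m\le b/2$ and $\omega\in\mathcal F_m$. Repeatedly select a shortest flagged interval and discard all those that meet it, following the narrowest-over-threshold principle of Baranowski et al. (2019). Call the selected intervals $W_1,\ldots,W_{\hat K}$, from left to right, and the gaps they leave in $(0,n]$ $V_0,\ldots,V_{\hat K}$.

**Step 2.** For each $k$, take the largest $\bar b\ge b_\circ$ such that $V_{k-1}$ and $V_k$ each contain a run of $N_n$ $\bar b$-blocks. Compute medians $\tilde{\mathbf S}_-$ and $\tilde{\mathbf S}_+$ from one such run in each gap, and put $\hat\tau(m,\omega)=\|\tilde{\mathbf S}_+(m,\omega)-\tilde{\mathbf S}_-(m,\omega)\|$. Choose
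$$
(\hat m,\hat\omega)=\arg\max\{m^{-1/4}\hat\tau(m,\omega):\ \hat\tau(m,\omega)\ge12\kappa(\bar b,m)\}.\tag{3.1}
$$
Let $\hat b$ be the smallest $b\in\mathbb D$ with $b\ge2\hat m$ and $12\kappa(b,\hat m)\le\hat\tau(\hat m,\hat\omega)$. It may be smaller than $b_\circ$.

**Step 3.** Label each $\hat b$-block in $V_{k-1}\cup W_k\cup V_k$ with $+$ if its estimator at $(\hat m,\hat\omega)$ is closer in spectral norm to $\tilde{\mathbf S}_+$ than to $\tilde{\mathbf S}_-$, and with $-$ otherwise. Let $\hat\theta_k$ be the block boundary that minimises the number of $+$ labels on its left plus the number of $-$ labels on its right. If Step 2 cannot be carried out, take any point of $W_k$.

The weight $m^{-1/4}$ in (3.1) is what avoids a logarithmic loss. Many frequencies can be nearly optimal only in bands well below the worst-case memory, and those bands permit shorter blocks in Step 3.

### 3.2 Stage B: Dating by prediction errors

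A process driven by $q$ shocks has an innovation of rank at most $q$. This fact underlies the estimator of $q$ in Bai and Ng (2007) and the singular VAR representations of Forni et al. (2015). We use it for dating: a jump that varies in $q+1$ directions must appear in one that is almost perfectly predictable.

Partition $\mathbf z\in\mathbb R^{hp}$ as $(\mathbf z_1,\mathbf z_2)$ with $\mathbf z_2\in\mathbb R^p$, and a positive definite $\mathbf A$ accordingly. With $\boldsymbol\Omega=\mathbf A_{22}-\mathbf A_{21}\mathbf A_{11}^{-1}\mathbf A_{12}$, the standardised squared prediction error is
$$
Q_{\mathbf A}(\mathbf z)=|\boldsymbol\Omega^{-1/2}(\mathbf z_2-\mathbf A_{21}\mathbf A_{11}^{-1}\mathbf z_1)|_2^2=\mathbf z^\top\mathbf A^{-1}\mathbf z-\mathbf z_1^\top\mathbf A_{11}^{-1}\mathbf z_1.\tag{3.2}
$$
Choose integers $G,h$ and a threshold $H$ with
$$
2\le h\le(G\wedge p)^{1/12},\qquad1\le H\le h^{1/(q+1)},\tag{3.3}
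$$
and put $\lambda=h^{-3}$. Write $\mathbf Y_t=\mathbf X_t/\sqrt p$, and let $\mathbb Y_t$ stack $\mathbf Y_{t-h+1},\ldots,\mathbf Y_t$. For $G\le v\le n-G$, define
$$
\hat{\mathbf C}_v=\frac1G\sum_{t=v-G+1}^{v+G}\mathbf Y_t\mathbf Y_t^\top,\qquad\mathbf Z_{v,t}=(\mathbf I_h\otimes\hat{\mathbf C}_v)\mathbb Y_t,
$$
$$
\hat{\mathbf A}_v=\lambda\mathbf I+\frac1{G-h+1}\sum_{t=v-G+h}^v\mathbf Z_{v,t}\mathbf Z_{v,t}^\top,\qquad T_v=Q_{\hat{\mathbf A}_v}(\mathbf Z_{v,v+1}).
$$
Multiplication by $\hat{\mathbf C}_v$ averages out the idiosyncratic component. Then $T_v$ measures how badly a ridge VAR fitted up to time $v$ predicts time $v+1$. We use it in two ways.

**Refinement.** Let $\check\theta_k$ be the smallest $v$ with $|v-\hat\theta_k|\le H$ and $T_v>H$. If there is none, put $\check\theta_k=\hat\theta_k$.

**Stand-alone scan.** Start at $v=G$ and move right. Whenever $T_v>H$, add $v$ to a set $\check\Theta$ and resume at $v+G$.

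## 4 Theoretical properties

### 4.1 Consistency and optimality of Stage A

**Assumption 4.1.** For all $1\le k\le K$, we have $p\delta_k\ge C_0$ and $d_k\ge C_0(m_k\delta_k^{-2}\vee b_\circ)\log n$.

**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold, and let $b_\circ\ge2\vee n^{1/\{1+\nu(\varsigma-1)\}}$. For every sufficiently large constant $M$ there is a constant $C_0$ such that, under Assumption 4.1, some event $\mathcal M$ with $\mathsf P(\mathcal M^c)\le Cn^{-2}+C(\log n)^{1-\nu}$ has the following properties.

(a) On $\mathcal M$, we have $\hat K=K$ and $\theta_k\in W_k$ for all $k$.

(b) For all $k$ and $x\ge1$,
$$
\mathsf P\big(\mathcal M\cap\{|\hat\theta_k-\theta_k|>x\}\big)\le C\exp(-cx/\rho_k)+Cx^{1-\nu},
$$
where
$$\rho_k=\delta_k^{-2}\min\{m_k\log(2m_k),\ \delta_k^{-1/(\varsigma-1)}\}\le\delta_k^{-\gamma}.$$

*Remark 4.1.* (i) Each error is $O_P(\rho_k)$. By a union bound, for $\alpha\in(0,1/2)$ and with probability at least $\mathsf P(\mathcal M)-\alpha$,
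$$
|\hat\theta_k-\theta_k|\le C\{\rho_k\log(K/\alpha)+(K/\alpha)^{1/(\nu-1)}\}\quad\text{for all }k.\tag{4.1}
$$
For fixed $\alpha$, the ratio of (4.1) to (1.1) tends to zero under the assumptions of CMEF, in both tail regimes and for every $K$. This is because $\rho_k\le C\delta_k^{-3}$, while $m_{\rm ker}\delta_k\to\infty$.

(ii) With the smallest permitted $b_\circ$, the spacing condition follows from Assumption 4.2 of CMEF for large $n$. Their threshold condition also bounds $p\delta_k$ below by a constant, and some such bound is necessary. Indeed, for Gaussian shocks and a unit vector $\boldsymbol\beta$, the appearance of a factor $\boldsymbol\beta u_t$ cannot be distinguished from a change of the idiosyncratic variance from $\mathbf I$ to $\mathbf I+\boldsymbol\beta\boldsymbol\beta^\top$.

(iii) Stage A does not take $q$, $m_k$ or $\delta_k$ as input. Like the threshold of CMEF, $M$ depends on the constants in the assumptions. The choice $b_\circ=2$ is valid under sub-Gaussianity, and $b_\circ=2\vee n^{1/5}$ is always valid.

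The next result gives matching lower bounds.

**Theorem 4.2.** Let $p\ge q$, let $\mathbf e_t$ be standard Gaussian, and let $\boldsymbol\xi_t=\boldsymbol\varepsilon_t$. There are $c,C>0$ such that, for all $\delta>0$ and integers $1\le m\le c\delta^{-1/(\varsigma-1)}$, two filters exist with the following properties. They satisfy Assumption 2.1 with $\Xi=1$, and a change between them has size $\delta$ and memory at most $2m$. Moreover, even if both filters are known:

(a) Let $d$ be an integer with $m\le d\le\sqrt n\wedge(cm\delta^{-2}\log n)$. Over the models built from these filters with $K\in\{0,2\}$ and all segments of length at least $d$,
$$\inf_{\hat K}\sup\mathsf P(\hat K\ne K)\ge1/2-Cn^{-1/8}.$$

(b) Let $K=1$, and let $\theta,x$ be integers with $m\le\theta<\theta+2x<n$. Then
$$\inf_{\hat\theta}\max_{\theta_1\in\{\theta,\theta+2x\}}\mathsf P(|\hat\theta-\theta_1|\ge x)\ge\tfrac14\exp(-Cx\delta^2/m).$$

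Take $m\asymp\delta^{-1/(\varsigma-1)}$. Part (b) holds however large $n$, $p$ and the segments are, so $\delta^{-\gamma}$ is the minimax localisation rate for small $\delta$. Under sub-Gaussianity, it also matches the exponential tail in Theorem 4.1(b) up to constants. Part (a) shows that the spacing $\delta^{-\gamma}\log n$ is optimal whenever it is at most $\sqrt n$. In particular, the rate $\delta^{-2}$ for covariance changes (Wang et al., 2021), which CMEF use as a benchmark, is not attainable uniformly over these models.

### 4.2 Exact recovery by Stage B

**Assumption 4.2.** Each $u_{jt}$ has a density bounded by $\Xi$. All segments have length at least $2G$, and $\Lambda_k>0$ for all $k$.

**Theorem 4.3.** Let Assumptions 2.1, 2.2 and 4.2 and condition (3.3) hold.

(a) Under the conditions of Theorem 4.1, for every $k$,
$$
\mathsf P(\mathcal M\cap\{\check\theta_k\ne\theta_k\})\le\frac CH\big(\rho_k+\log^2h+\Lambda_k^{-3/2}\big).
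$$

(b) Let Assumption 2.2(ii) hold and $H\ge C_0'\log^2(n)\log h$ for a sufficiently large constant $C_0'$. Then, with no condition on $\delta_k$,
$$
\mathsf P(\check\Theta\ne\{\theta_1,\ldots,\theta_K\})\le\frac1n+\frac CH\sum_{k=1}^K\Lambda_k^{-3/2}.
$$

For instance, suppose that $K$ is bounded and $\delta_k,\Lambda_k$ are bounded away from zero. Take $G=\lceil\log n\rceil$, which Assumption 4.1 permits, and the largest $h,H$ in (3.3). By (a), all change points are then recovered exactly with probability tending to one, as $n,p\to\infty$ at arbitrary relative rates. More generally, $K$, $\delta_k^{-1}$ and $\Lambda_k^{-1}$ may grow as small powers of $G\wedge p$.

**Example 4.1.** If $\boldsymbol\chi_t^{[1]}=\phi\boldsymbol\chi_t^{[0]}$ with fixed $\phi\ne1$, then $\Lambda_1=(\phi-1)^2\mu_{q_0+1}(\boldsymbol\Gamma^{[0]}(0))/p$. This is bounded away from zero whenever there are more pervasive static factors than shocks, as in (1.2). For $\phi=2$ we obtain the rotational change in Example 3 of Duan et al. (2025). For $\phi=-1$ we have $\delta_1=0$, and part (b) still recovers the date.

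**Example 4.2.** The simulation models (C1) and (C2) of CMEF have $q=2$. In (C1), the coefficients of the jump at lags $0,1,2$ form a $p\times6$ matrix. In (C2), which has no static representation, those at lags $1$ and $3$ form a $p\times4$ matrix. In each case, half of the rows are i.i.d. with a nonsingular second moment matrix. By the law of large numbers, $\Lambda_k$ is bounded away from zero with probability tending to one.

**Example 4.3.** The index $q_{k-1}+1$ cannot be lowered. In (1.2), take Gaussian shocks and replace $\boldsymbol\beta_0$ by $-\boldsymbol\beta_0$ after time $\theta$. Then $\delta_1=1/\pi$, and $\mathbf J_1$ has the single nonzero eigenvalue $4$. Substituting $-u_t$ for $u_t$ at all $t>\theta$ gives the model in which $\boldsymbol\beta_1$ is replaced by $-\boldsymbol\beta_1$ after time $\theta+1$. The two models have the same law, so the date is not identifiable.

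*Remark 4.2.* Theorem 4.3 relies on the filters switching while the shocks continue, as in (2.1). It complements the static results on changes of loading space, since neither condition implies the other. The exponents in (3.3) are conservative. We do not claim optimality for them, or for the dependence on $b_\circ$ and $K$ under heavy tails.

## Appendix A Proofs

### A.1 Preliminary lemmas

Besides textbook inequalities, we use the following.

- **(I1)** Hilbert space valued martingale differences satisfy $\|\sum_iZ_i\|_r\le(r-1)(\sum_i\|Z_i\|_r^2)^{1/2}$ for $r\ge2$. This is the square function inequality of Burkholder (1988) combined with Minkowski's inequality.
- **(I2)** For independent centred real $Z_i$, $\nu\ge2$ and $x>0$,
$$\mathsf P\Big(\sum_iZ_i\ge x\Big)\le C_\nu x^{-\nu}\sum_i\mathsf E|Z_i|^\nu+\exp\Big(-c_\nu x^2\Big/\sum_i\mathsf EZ_i^2\Big).$$
This is the Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8).
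- **(I3)** If finitely many independent $Z_i$ have densities bounded by $\Xi$ and $\sum_ia_i^2=1$, then $\sum_ia_iZ_i$ has a density bounded by $\sqrt2\,\Xi$ (Rudelson and Vershynin, 2015, Theorem 1.2).

By Assumption 2.1,
$$
\mathbf Y_t=\sum_{\ell\ge0}\boldsymbol\Phi_{t,\ell}\mathbf e_{t-\ell},\qquad|\boldsymbol\Phi_{t,\ell}|_2\le a_\ell:=2\Xi(1+\ell)^{-\varsigma}.\tag{A.1}
$$
Below, $r$ is any finite number in $[4,\nu]$. The constants in this subsection do not depend on $M$.

**Lemma A.1.** (a) If $\mathbf Z=\sum_s\mathbf A_s\mathbf e_s$ with deterministic, square-summable real matrices, then $\|\mathbf Z\|_r\le C\sqrt r\|\mathbf Z\|_2$.

(b) For any process of the form (A.1) and finitely many complex weights,
$$
\Big\|\sum_tw_t\mathbf Y_t\Big\|_2^2\le C\sum_t|w_t|^2,\qquad\Big\|\sum_{s,t}w_{st}\{\mathbf Y_s\mathbf Y_t^\top-\mathsf E(\mathbf Y_s\mathbf Y_t^\top)\}\Big\|_2^2\le C\sum_{s,t}|w_{st}|^2.
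$$

(c) For any lag $j$ and interval $I$, $\ \|\sum_{t\in I}\{\mathbf Y_{t-j}\mathbf Y_t^\top-\mathsf E(\mathbf Y_{t-j}\mathbf Y_t^\top)\}\|_{r/2}\le Cr^2|I|^{1/2}$.

*Proof.* (a) A scalar $Z$ is the sum of two uncorrelated parts, one linear in the $u_{jt}$ and one in the $\varepsilon_{it}$. To each, apply the Marcinkiewicz–Zygmund inequality under (i), or the moment bound for sub-Gaussian sums under (ii). For vectors, use $\|\mathbf Z\|_r^2\le\sum_i\|Z_i\|_r^2$.

(b) Expand in the lags. For fixed $\ell$, the terms $\boldsymbol\Phi_{t,\ell}\mathbf e_{t-\ell}$ are orthogonal. Minkowski's inequality and $\sum_\ell a_\ell\le C$ then give the first bound. For fixed $\ell,\ell'$, put
$$\mathbf N_{st}=\boldsymbol\Phi_{s,\ell}\{\mathbf e_{s-\ell}\mathbf e_{t-\ell'}^\top-\mathsf E(\mathbf e_{s-\ell}\mathbf e_{t-\ell'}^\top)\}\boldsymbol\Phi_{t,\ell'}^\top.$$
By (a), $\|\mathbf N_{st}\|_{r/2}\le Cra_\ell a_{\ell'}$. By independence over time, two such terms are orthogonal in the Frobenius inner product unless their unordered pairs $\{s-\ell,t-\ell'\}$ agree. Each term therefore fails to be orthogonal to at most one other. Taking $r=4$ gives $\|\sum w_{st}\mathbf N_{st}\|_2\le Ca_\ell a_{\ell'}(\sum|w_{st}|^2)^{1/2}$. Now sum over $\ell,\ell'$.

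(c) For fixed $\ell,\ell'$, the $\mathbf N_{t-j,t}$ are martingale differences for the filtration $\sigma(\mathbf e_s:s\le t-(j+\ell)\wedge\ell')$. Apply (I1) and sum over $\ell,\ell'$. ∎

Call a $b$-block inside segment $k$ *bad* for $(m,\omega)$ if $\|\hat{\mathbf S}_{b,j}(m,\omega)-\mathbf S^{[k]}(m,\omega)\|>\kappa(b,m)$.

**Lemma A.2.** Let $M$ be large enough. For any run of $N$ $b$-blocks inside a segment there is an event $\mathcal E$, not depending on $(m,\omega)$, such that
$$\mathsf P(\mathcal E^c)\le e^{-N}+CN^{1-\nu}b^{-\nu(\varsigma-1)}$$
and, for each $m\le b/2$ and $\omega\in\mathcal F_m$,
$$\mathsf P(\mathcal E\cap\{\text{at least }N/4\text{ blocks of the run are bad}\})\le e^{-N}.$$

*Proof.* Write $I_j=((j-1)b,jb]$ for $j\in\mathbb Z$, and index the run by $j_0<j\le j_0+N$. For $t\in I_j$, split $\mathbf Y_t=\mathbf Y_t'+\mathbf R_t$. Here $\mathbf Y'_t$ collects the shocks in $I_{j-1}\cup I_j$, and $\mathbf R_t=\sum_{i\le j-2}\mathbf R_{t,i}$, where $\mathbf R_{t,i}$ collects those in $I_i$.

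*Remote shocks.* Put $\eta_j=(\sum_{t\in I_j}|\mathbf R_t|_2^2)^{1/2}$, and define $\eta_{ji}$ in the same way from $\mathbf R_{t,i}$, with $\eta_{ji}=0$ for $i>j-2$. The lags in $\mathbf R_{t,i}$ are at least $(j-i)b/2$, so Lemma A.1(a) gives
$$\|\eta_{ji}\|_r\le C\sqrt r\,b^{1-\varsigma}(j-i)^{-\varsigma}.$$
Also $\eta_j\le\sum_i\eta_{ji}$, whence $\mathsf E\eta_j^2\le C$. With $j$ ranging over the run, let
$$\zeta_{j_0}=\sum_{i\le j_0}\sum_j\eta_{ji},\qquad\zeta_i=\sum_j\eta_{ji}\quad(j_0<i<j_0+N).$$
These $N$ variables are independent, and $\sum_j\eta_j\le\sum_i\zeta_i$. As $\sum_{l\ge1}l^{1-\varsigma}<\infty$, they satisfy $\|\zeta_i\|_r\le C\sqrt r\,b^{1-\varsigma}$.

Set $\mathcal E=\{\sum_i\zeta_i\le C_1N\}$. For large $C_1$, the bound on $\mathsf P(\mathcal E^c)$ follows from (I2) under (i), and from Hoeffding's inequality for sub-Gaussian variables under (ii). On $\mathcal E$, fewer than $N/8$ blocks have $\eta_j>8C_1$.

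*Recent shocks.* We can write $\hat{\mathbf S}_{b,j}=(2/b)\sum_{s,t\in I_j}w_{st}\mathbf Y_s\mathbf Y_t^\top$, where $|w_{st}|\le1$ and each row and column of $(w_{st})$ has at most $m$ nonzero entries. Define $U_j$ by
$$
\sqrt{bm}\,U_j=\Big|\sum_{s,t}w_{st}\{\mathbf Y_s'\mathbf Y_t'^\top-\mathsf E(\mathbf Y_s'\mathbf Y_t'^\top)\}\Big|_2+\Big(\sum_s\Big|\sum_tw_{st}\mathbf Y_t'\Big|_2^2\Big)^{1/2}+\Big(\sum_t\Big|\sum_sw_{st}\mathbf Y_s'\Big|_2^2\Big)^{1/2}.
$$
Lemma A.1(b) gives $\mathsf EU_j^2\le C$. The $U_j$ with indices of the same parity are independent. Hence the probability that at least $N/8$ of the $U_j$ exceed $C_2$ is at most $2^{N+1}(C/C_2^2)^{N/16}\le e^{-N}$, for large $C_2$.

*Conclusion.* Within a block, $\mathbf Y_s'$ and $\mathbf R_t$ are independent and centred. The Cauchy–Schwarz inequality gives
$$
|\hat{\mathbf S}_{b,j}-\mathsf E\hat{\mathbf S}_{b,j}|_2\le2\sqrt{m/b}\,U_j(1+\eta_j)+(2m/b)(\eta_j^2+\mathsf E\eta_j^2).
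$$
The bias comes from $\boldsymbol\xi_t$ alone, and (2.2) gives $\|\mathsf E\hat{\mathbf S}_{b,j}-\mathbf S^{[k]}\|\le Cm^{1-\varsigma}/p\le C/(mp)$. So for large $M$, a block with $\eta_j\le8C_1$ and $U_j\le C_2$ is not bad. ∎

### A.2 Proof of Theorem 4.1

Put $\tau_k(m,\omega)=\|\mathbf S^{[k]}(m,\omega)-\mathbf S^{[k-1]}(m,\omega)\|$, which is at most $C$ by (2.2).

**Lemma A.3.** (a) There are $m^\dagger\le m_k$ and $\omega^\dagger\in\mathcal F_{m^\dagger}$ with
$$\tau_k(m^\dagger,\omega^\dagger)\ge\frac{\delta_k}9\Big\{\Big(\frac{m^\dagger}{m_k}\Big)^{1/4}\vee\frac1{m^\dagger}\Big\}.$$

(b) Let $\mathcal A_k=\{(m,\omega):m\in\mathbb D,\ \omega\in\mathcal F_m,\ \tau_k(m,\omega)\ge(\delta_k/27)(m/m_k)^{1/4}\}$, and write $y=m_k/m$. Every pair in $\mathcal A_k$ has $y\ge27^{-4}$. For given $m$, the number of such pairs is at most $CA_ky^{2\varsigma}$, where
$$A_k=3+\min\{m_k,(\bar m_k/m_k)^{2\varsigma-2}\}.$$

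*Proof.* (a) The bands with $m\le m_k$ cover the lags $0,\ldots,m_k-1$, and negative lags contribute conjugate transposes. By the definition of $m_k$,
$$2\pi\delta_k\le2\sum_{m\le m_k}\sup_{\omega\in\mathbb R}\tau_k(m,\omega)+2\delta_k.$$
By Bernstein's inequality for trigonometric polynomials, $\tau_k(m,\cdot)$ has Lipschitz constant at most $m\sup_\omega\tau_k(m,\omega)$. Every frequency is within $\pi/(8m)$ of $\mathcal F_m$ modulo $2\pi$, so the maximum over $\mathcal F_m$ is at least half the supremum. Thus $\sum_{m\le m_k}\max_{\mathcal F_m}\tau_k\ge\delta_k$. The claim follows because the sum of $(m/m_k)^{1/4}\vee m^{-1}$ over dyadic $m\le m_k$ is less than $9$.

(b) For $m>m_k$ we have $\tau_k(m,\omega)\le\delta_k$, which gives $y\ge27^{-4}$. The discrete Parseval identity and (2.2) give
$$
\sum_{\omega\in\mathcal F_m}\tau_k(m,\omega)^2\le\frac{8m}{p^2}\sum_{\ell\in\mathcal L_m}|\boldsymbol\Gamma^{[k]}(\ell)-\boldsymbol\Gamma^{[k-1]}(\ell)|_2^2\le Cm^{2-2\varsigma}.
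$$
The number of pairs is therefore at most
$$Cm^{2-2\varsigma}\delta_k^{-2}y^{1/2}=C(\bar m_k/m_k)^{2\varsigma-2}y^{2\varsigma-3/2}.$$
It is also at most $8m=8m_k/y$. As $y$ is bounded below, the claim follows. ∎

*Proof of Theorem 4.1(a).* Let $\mathcal M$ be the event that fewer than $N_n/4$ blocks are bad, for every $b\ge b_\circ$, every run of $N_n$ $b$-blocks inside a segment, and every $(m,\omega)$ with $m\le b/2$. For each $b$ there are at most $n/b$ runs and $8b$ pairs. Lemma A.2 and the choice of $b_\circ$ give
$$
\mathsf P(\mathcal M^c)\le\sum_{b\in\mathbb D\cap[b_\circ,n]}\frac nb\Big\{(8b+1)n^{-4}+CN_n^{1-\nu}b^{-\nu(\varsigma-1)}\Big\}\le Cn^{-2}+C(\log n)^{1-\nu}.
$$
On $\mathcal M$, the ball that defines the median has radius at most $2\kappa(b,m)$ and contains the estimator of a block that is not bad. Hence, for every such run $\mathcal R$ in segment $k$,
$$
\|\tilde{\mathbf S}_{\mathcal R}(m,\omega)-\mathbf S^{[k]}(m,\omega)\|\le3\kappa(b,m).\tag{A.2}
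$$
In particular, no flagged interval lies inside one segment.

Let $b_k$ be the smallest element of $\mathbb D$ that is at least $b_\circ\vee2m_k\vee(162M)^2m_k\delta_k^{-2}$. If $C_0\ge162M$, Lemma A.3(a) gives
$$
\tau_k(m^\dagger,\omega^\dagger)\ge18\kappa(b,m^\dagger)\quad\text{for all }b\ge b_k.\tag{A.3}
$$
For large $C_0$ we also have $(2N_n+1)b_k\le d_k/4$.

Consider the interval of $2N_n+1$ $b_k$-blocks whose middle block contains $\theta_k$. It is flagged, by (A.2) and (A.3), so it meets a selected interval of no greater length. That selected interval lies within distance $d_k/2$ of $\theta_k$. Being flagged, it contains $\theta_k$ and $\theta_k+1$, and it contains no other change point. The selected intervals are disjoint and each contains a change point, so $\hat K=K$ and $\theta_k\in W_k$. ∎

*Proof of Theorem 4.1(b).* On $\mathcal M$, each gap $V_k$ lies in segment $k$ and covers at least half of it. Hence $\bar b\ge b_k$ in Step 2.

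*The selected band.* By (A.2), $|\hat\tau-\tau_k|\le6\kappa(\bar b,m)$. Every pair that meets the constraint in (3.1) thus has $\hat\tau/2\le\tau_k\le3\hat\tau/2$. The pair $(m^\dagger,\omega^\dagger)$ meets it, by (A.3). Therefore
$$\hat m^{-1/4}\tau_k(\hat m,\hat\omega)\ge\tfrac13(m^\dagger)^{-1/4}\tau_k(m^\dagger,\omega^\dagger)\ge m_k^{-1/4}\delta_k/27,$$
so $(\hat m,\hat\omega)\in\mathcal A_k$. The constraint already ensures $12M/(\hat mp)\le\hat\tau(\hat m,\hat\omega)$. The minimality of $\hat b$ then gives $\hat b\le\bar b$ and
$$
\hat b\le C\hat m\,\tau_k(\hat m,\hat\omega)^{-2}\le Cm_k\delta_k^{-2}(m_k/\hat m)^{-1/2}.\tag{A.4}
$$
Take a $\hat b$-block inside segment $k-1$ or $k$ that is not bad for $(\hat m,\hat\omega)$. Its estimator is within $\kappa(\hat b,\hat m)+3\kappa(\bar b,\hat m)\le\hat\tau(\hat m,\hat\omega)/3$ of the median from its own segment. It therefore receives the correct label.

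*Reduction to deterministic runs.* Put $z=x\delta_k^2/m_k$. By (2.3), $m_k\delta_k^{-2}\le C\rho_k$, so the claim is trivial for bounded $z$. We may thus take $z$ large enough that $x\ge2b$ for all $b$ allowed by (A.4).

Suppose $\hat\theta_k>\theta_k+x$, and let $\theta^+$ be the first multiple of $\hat b$ that is at least $\theta_k$. There are $N'\ge x/(2\hat b)$ blocks between $\theta^+$ and $\hat\theta_k$, all in segment $k$. Comparing the criterion of Step 3 at these two points shows that at least half of them are labelled $-$, and hence are bad.

Extend this run to the right until its length $N$ lies in $\mathbb D$ or the segment has no further complete block. Then $N'\le N\le2N'$, so at least $N/4$ of its blocks are bad. The case $\hat\theta_k<\theta_k-x$ is symmetric. For each block length and each side of $\theta_k$, the possible extended runs form a deterministic nested family whose lengths, except perhaps the largest, are dyadic.

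*Union bound.* Apply Lemma A.2 to these runs, for all pairs in $\mathcal A_k$ and all block lengths allowed by (A.4). The event $\mathcal E$ does not depend on the pair, so the polynomial terms sum to at most
$$C\sum_{b\in\mathbb D}(x/b)^{1-\nu}b^{-\nu(\varsigma-1)}\le Cx^{1-\nu}.$$
For a pair with $m_k/m=y$, the exponential terms, summed over $N$ and $b$, are at most $C\exp(-cz\sqrt y)$. By Lemma A.3(b), their total is at most
$$CA_k\sum_yy^{2\varsigma}\exp(-cz\sqrt y)\le CA_k\exp(-cz),$$
where $y$ runs over the integer powers of two that are at least $27^{-4}$.

Finally, $1\wedge A_ke^{-cz}\le\exp(1-cz/\log A_k)$, because $\log A_k\ge1$. We have $\log A_k\le C\log(2m_k)$, and (2.3) gives $m_k\log A_k\le C(m_k+\bar m_k)\le C\bar m_k$. Hence $z/\log A_k\ge cx/\rho_k$. ∎

### A.3 Proof of Theorem 4.2

Let $\mathbf P\in\mathbb R^{p\times q}$ have orthonormal columns, and let $a>0$ solve $2a+a^2=2\pi q\delta$. Take $\boldsymbol\chi_t=\sqrt{p/q}\,\mathbf P\mathbf f_t$, where under the first and second filter, respectively,
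$$\mathbf f_t=\mathbf u_t\qquad\text{and}\qquad\mathbf f_t=\mathbf u_t+\frac am\sum_{\ell=1}^m\mathbf u_{t-\ell}.$$
Since $a\le\pi q\delta$, a small $c$ ensures $am^{\varsigma-1}\le2^{-\varsigma}$. This gives Assumption 2.1 with $\Xi=1$, and $a\le1/4$. The spectral difference is largest at $\omega=0$, where its norm is $p\delta$. The autocovariances vanish beyond lag $m$, so the memory is at most $2m$.

The data are obtained from $\mathbf f_1,\ldots,\mathbf f_n$ by a fixed map and independent noise. It therefore suffices to prove the bounds when these vectors are observed. Their $q$ coordinate series are i.i.d. If the second filter is used at $l$ time points, all later than $m$, each series equals $(\mathbf I+\mathbf N)\mathbf g$ with $\mathbf g$ standard Gaussian. Here $\mathbf N$ is strictly lower triangular, $\|\mathbf N\|\le a$ and $|\mathbf N|_2^2=la^2/m$.

(a) We may assume that $n$ is large. Let $\mathsf P_0$ use the first filter throughout. For $1\le j\le J=\lfloor n/(2d)\rfloor-1$, let $\mathsf P_j$ use the second filter on $(2jd,2jd+d]$ only. The likelihood ratio $L_j=d\mathsf P_j/d\mathsf P_0$ depends only on the times in $(2jd-m,2jd+d]$. These intervals are disjoint, so the $L_j$ are independent under $\mathsf P_0$.

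The matrix $\mathbf E=\mathbf N+\mathbf N^\top+\mathbf N\mathbf N^\top$ has $\|\mathbf E\|\le9/16$ and $|\mathbf E|_2\le3|\mathbf N|_2$. Gaussian integration gives, for small $c$,
$$\mathsf E_0L_j^2=\det(\mathbf I-\mathbf E^2)^{-q/2}\le\exp(9qda^2/m)\le n^{1/4}.$$
The $\chi^2$-divergence of $J^{-1}\sum_j\mathsf P_j$ from $\mathsf P_0$ is thus at most $n^{1/4}/J\le Cn^{-1/4}$. Their total variation distance is at most $Cn^{-1/8}$, which proves (a).

(b) Let $\mathbf N$ and $\mathbf N'$ correspond to a switch from the first filter to the second at $\theta$ and at $\theta+2x$. Both $\mathbf I+\mathbf N$ and $\mathbf I+\mathbf N'$ are unit lower triangular, so the Kullback–Leibler divergence is
$$\mathrm{KL}=\frac q2|(\mathbf I+\mathbf N')^{-1}(\mathbf N-\mathbf N')|_2^2\le\frac{qxa^2}{(1-a)^2m}\le\frac{Cx\delta^2}m.$$
The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). Apply this to the test that chooses the candidate nearer to $\hat\theta$. ∎

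### A.4 Proof of Theorem 4.3

The first lemma shows that regularised prediction from finitely many lags is accurate in all but at most $q$ directions, uniformly over the filters. Its proof is a finite-sample analogue of the Kolmogorov–Szegő determinant formula.

**Lemma A.4.** Let $\mathbf f_t=\sum_{\ell\ge0}\mathbf F_\ell\mathbf u_{t-\ell}\in\mathbb R^p$ load $q'\le q$ coordinates of $\mathbf u_t$, with $|\mathbf F_\ell|_2\le C(1+\ell)^{-\varsigma}$. Let $\mathbf z$ stack $\mathbf f_1,\ldots,\mathbf f_h$, let $\mathbf A=\lambda\mathbf I+\mathsf{Var}(\mathbf z)$ with $\lambda=h^{-3}$, and define $\boldsymbol\Omega$ as in (3.2). Then
$$
\mathsf EQ_{\mathbf A}(\mathbf z)\le C\log h,\qquad\mathsf E(\mathbf z^\top\mathbf A^{-1}\mathbf z)\le Ch\log h,
$$
and, if $q'<p$, $\ \mu_{q'+1}(\boldsymbol\Omega)\le Ch^{-3/(q+1)}$.

*Proof.* Write $\mathsf{Var}(\mathbf z)=\sum_{s\le h}\mathbf G_s$, where $\mathbf G_s$ is the contribution of $\mathbf u_s$. Each $\mathbf G_s$ has rank at most $q'$. Its trace is at most $C$ for $1\le s\le h$, and at most $Cj^{1-2\varsigma}\le Cj^{-3}$ for $s=1-j\le0$. The map $\mathbf G\mapsto\log\det(\mathbf I+\mathbf G)$ is subadditive on positive semidefinite matrices. Since $\int_0^\infty\log(1+Cx^{-3})\,dx<\infty$,
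$$
\log\det(\mathbf A/\lambda)\le q'h\log(1+C/\lambda)+q'\sum_{j\ge1}\log\{1+C(h/j)^3\}\le h\{q'\log(1/\lambda)+C\}.\tag{A.5}
$$
Now $\mathbf A$ is the covariance of $h$ consecutive values of the weakly stationary process $\mathbf f_t+\sqrt\lambda\,\mathbf w_t$, where $\mathbf w_t$ is an independent standard white noise. Let $\boldsymbol\Omega_j$ be the error covariance of its best linear predictor from $j$ lags. Then $\det\mathbf A=\prod_{j=0}^{h-1}\det\boldsymbol\Omega_j$, and $\boldsymbol\Omega_j\succeq\boldsymbol\Omega_{h-1}=\boldsymbol\Omega\succeq\lambda\mathbf I$ for $j<h$. Hence
$$
\log\det(\boldsymbol\Omega/\lambda)\le q'\log(1/\lambda)+C.\tag{A.6}
$$
All eigenvalues of $\boldsymbol\Omega/\lambda$ are at least one, so $\{\mu_{q'+1}(\boldsymbol\Omega)/\lambda\}^{q'+1}\le C\lambda^{-q'}$. Thus $\mu_{q'+1}(\boldsymbol\Omega)\le C\lambda^{1/(q'+1)}\le Ch^{-3/(q+1)}$.

Removing the white noise from the prediction error shows that $\mathsf{Var}(\mathbf z_2-\mathbf A_{21}\mathbf A_{11}^{-1}\mathbf z_1)\preceq\boldsymbol\Omega-\lambda\mathbf I$. Using $1-1/x\le\log x$,
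$$\mathsf EQ_{\mathbf A}(\mathbf z)\le\operatorname{tr}(\mathbf I-\lambda\boldsymbol\Omega^{-1})\le\log\det(\boldsymbol\Omega/\lambda).$$
In the same way, $\mathsf E(\mathbf z^\top\mathbf A^{-1}\mathbf z)\le\log\det(\mathbf A/\lambda)$. Now apply (A.5) and (A.6). ∎

**Proposition A.5.** Let Assumptions 2.1, 2.2 and 4.2 and condition (3.3) hold. Let $G\le v\le n-G$, and suppose that $(v-G,v]$ lies in segment $k-1$. With $\epsilon_r=\{Cr^2\log(h)/H\}^{r/2}$,
$$
\mathsf P(T_v>H)\le\epsilon_r\quad\text{if }v<\theta_k,\qquad\mathsf P(T_v\le H)\le\epsilon_r+C\Lambda_k^{-3/2}/H\quad\text{if }v=\theta_k.
$$

*Proof.* Put $\mathbf C=(Gp)^{-1}\sum_{t=v-G+1}^{v+G}\mathsf{Var}(\boldsymbol\chi_t)$, a positive semidefinite matrix of bounded trace, and $\mathcal C=\mathbf I_h\otimes\mathbf C$. Let $\mathbf x$ and $\mathbf n$ stack $\boldsymbol\chi_t^{[k-1]}/\sqrt p$ and $\boldsymbol\xi_t/\sqrt p$, respectively, over $v-h+2\le t\le v+1$. Set
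$$\boldsymbol\Pi=\mathsf{Var}(\mathbf x),\qquad\mathbf z=\mathcal C\mathbf x,\qquad\mathbf A=\lambda\mathbf I+\mathcal C\boldsymbol\Pi\mathcal C.$$
Lemma A.4 applies to $\mathbf z$ and $\mathbf A$, with $q'=q_{k-1}$.

*Estimation error.* Let $\hat{\boldsymbol\Pi}$ be the average of $\mathbb Y_t\mathbb Y_t^\top$ over $v-G+h\le t\le v$. By Lemma A.1(c) and (2.2), the matrix $\hat{\mathbf C}_v-\mathbf C$ and each of the $h^2$ blocks of $\hat{\boldsymbol\Pi}-\boldsymbol\Pi$ have $\|\cdot\|_{r/2}$-norm at most
$$Cr^2G^{-1/2}+Cp^{-1/2}\le Cr^2h^{-6}.$$
So $U=|\hat{\mathbf C}_v-\mathbf C|_2+h^{-1}|\hat{\boldsymbol\Pi}-\boldsymbol\Pi|_2$ satisfies $\|U\|_{r/2}\le Cr^2h^{-6}$. For a small constant $c_1$, the event $\mathcal U=\{U\le c_1h^{-5}\}$ thus has $\mathsf P(\mathcal U^c)\le(Cr^2/h)^{r/2}$.

Since $\|\boldsymbol\Pi\|\le Ch$, on $\mathcal U$ we have $\|\hat{\mathbf A}_v-\mathbf A\|\le ChU\le\lambda/(2h)$. Therefore
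$$\{1-(2h)^{-1}\}\mathbf A\preceq\hat{\mathbf A}_v\preceq\{1+(2h)^{-1}\}\mathbf A,$$
and the same holds for the upper left blocks. Write $\hat Q=Q_{\hat{\mathbf A}_v}$. By (3.2), for all $\mathbf w\in\mathbb R^{hp}$ and $\mathbf y\in\mathbb R^p$,
$$
\hat Q(\mathbf w)\le Q_{\mathbf A}(\mathbf w)+\frac2h\mathbf w^\top\mathbf A^{-1}\mathbf w,\qquad\hat Q(\mathbf w)\le h^3|\mathbf w|_2^2,\qquad\hat Q((\mathbf 0,\mathbf y))\ge\frac12\mathbf y^\top\boldsymbol\Omega^{-1}\mathbf y.\tag{A.7}
$$
These bounds hold for all vectors at once, so we need no independence between $\hat{\mathbf A}_v$ and $\mathbf Z_{v,v+1}$.

*The statistic.* Let $\mathbf j=(\boldsymbol\chi_{v+1}-\boldsymbol\chi_{v+1}^{[k-1]})/\sqrt p$. Then
$$\mathbf Z_{v,v+1}=(\mathbf 0,\mathbf C\mathbf j)+\mathbf z+\mathcal C\mathbf n+\{\mathbf I_h\otimes(\hat{\mathbf C}_v-\mathbf C)\}\mathbb Y_{v+1}.$$
As $\hat Q^{1/2}$ is a seminorm, (A.7) gives, on $\mathcal U$,
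$$
\big|T_v^{1/2}-\hat Q((\mathbf 0,\mathbf C\mathbf j))^{1/2}\big|\le\Upsilon,\tag{A.8}
$$
where
$$\Upsilon=Q_{\mathbf A}(\mathbf z)^{1/2}+(2\mathbf z^\top\mathbf A^{-1}\mathbf z/h)^{1/2}+h^{3/2}|\mathcal C\mathbf n|_2+c_1h^{-7/2}|\mathbb Y_{v+1}|_2.$$
Each summand is the norm of a deterministic linear function of the shocks. By Lemma A.4, (2.2) and $|\mathbf C|_2\le C$, their second moments are at most $C\log h$, $C\log h$, $Ch^4/p$ and $Ch^{-6}$. Lemma A.1(a) gives $\|\Upsilon\|_r\le C\sqrt{r\log h}$.

Since $H\le h$, the event $\mathcal U'=\mathcal U\cap\{\Upsilon\le\sqrt H\}$ has probability at least $1-\epsilon_r$. If $v<\theta_k$, then $\mathbf j=\mathbf 0$, and (A.8) proves the first claim.

*A predictable direction that carries the jump.* Let $v=\theta_k$. Then $\mathsf{Var}(\mathbf j)=\mathbf J_k$ and $\mathbf C=\{\boldsymbol\Gamma^{[k-1]}(0)+\boldsymbol\Gamma^{[k]}(0)\}/p$, so $\mathbf J_k\preceq2\mathbf C$. Let $\mathbf y$ be a unit vector in the span of the leading $q'+1$ eigenvectors of $\mathbf J_k$, and put $\mathbf y'=\mathbf J_k^{1/2}\mathbf y$. Then
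$$|\mathbf C\mathbf y'|_2\ge\frac{\mathbf y'^\top\mathbf C\mathbf y'}{|\mathbf y'|_2}\ge\frac{\Lambda_k}2|\mathbf y'|_2\ge\frac{\Lambda_k^{3/2}}2.$$
Hence $\mu_{q'+1}(\mathbf C\mathbf J_k\mathbf C)\ge\Lambda_k^3/4$.

The span of the leading $q'+1$ eigenvectors of $\mathbf C\mathbf J_k\mathbf C$ and the span of the trailing $p-q'$ eigenvectors of $\boldsymbol\Omega$ share a unit vector $\mathbf a$, since their dimensions sum to $p+1$. This vector is deterministic. By Lemma A.4 and (3.3),
$$\mathsf{Var}(\mathbf a^\top\mathbf C\mathbf j)\ge\Lambda_k^3/4,\qquad\mathbf a^\top\boldsymbol\Omega\mathbf a\le CH^{-3}.$$
On $\mathcal U'\cap\{T_v\le H\}$, (A.7) and (A.8) give $(\mathbf C\mathbf j)^\top\boldsymbol\Omega^{-1}\mathbf C\mathbf j\le8H$. The Cauchy–Schwarz inequality then gives $|\mathbf a^\top\mathbf C\mathbf j|\le C/H$.

The variable $\mathbf a^\top\mathbf C\mathbf j$ is a linear combination of the independent $u_{jt}$. Apply (I3) to a finite part that carries at least half of its variance, and convolve with the independent remainder. Its density is then bounded by $C\Lambda_k^{-3/2}$, which proves the second claim. ∎

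*Proof of Theorem 4.3.* (a) By Theorem 4.1(b) and $\rho_k\ge c$,
$$\mathsf P(\mathcal M\cap\{|\hat\theta_k-\theta_k|>H\})\le C\rho_k/H.$$
If $|\hat\theta_k-\theta_k|\le H$, then $\check\theta_k=\theta_k$ unless $T_{\theta_k}\le H$, or $T_v>H$ for some $v\in[\theta_k-2H,\theta_k)$. Since $2H\le G\le d_k/2$, Proposition A.5 applies to all these $v$. With $r=4$, the total probability of these events is at most
$$C(2H+1)\frac{\log^2h}{H^2}+\frac{C\Lambda_k^{-3/2}}H,$$
which gives (a).

(b) Take $r=4\vee2\log n$. For large $C_0'$ we have $\epsilon_r\le e^{-r}\le n^{-2}$. By Proposition A.5, outside an event of the stated probability, $T_v>H$ at every change point and $T_v\le H$ whenever $(v-G,v+1]$ lies in one segment. Every segment has length at least $2G$. By induction on $k$, the scan therefore records $\theta_k$, resumes at $\theta_k+G$, and records nothing further before $\theta_{k+1}$. ∎
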